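\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}

\title{Heckman selection-elliptical model:\\ identifiability with an unknown radial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heckman's selection model is known to be identifiable for certain parametric families of elliptical errors, among them the normal and the contaminated normal. We show that the family does not have to be specified. Let the errors have any nonsingular bivariate elliptical distribution with unbounded support and no atom at its center. Then the distribution of the observed data at a single covariate value determines the location of the outcome and the correlation parameter of the errors. It also determines the selection index and the radial distribution, apart from radii that are never selected, unless the correlation is zero and the selection probability is below one half. In that case the index is never identifiable from a single covariate value. No density, moment, mixture representation, exclusion restriction or variation in the covariates is required.
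\end{abstract}

\noindent\textbf{Keywords:} Elliptical distribution; Heckman selection model; Identifiability; Nonignorable missing data; Semiparametric model.

\section{Introduction}

An outcome such as a wage or a medical expenditure is often recorded only for units that select themselves into the sample. \citet{heckman} corrected the resulting bias by pairing the outcome equation with a latent selection equation and taking the two errors to be jointly normal. Concern about heavy tails has led to other elliptical specifications: the Student's $t$ model of \citet{mg}, the symmetric models of \citet{saulo}, in which the analyst chooses a density generator, and the selection-contaminated normal (SLcn) model of \citet{lim}.

Because the missingness is nonignorable, identifiability of these models needs proof. \citet{miao} established it for normal outcomes, finite normal mixtures and finite location mixtures of $t$ distributions, under tail conditions on a known link function. Their Theorem~6 and Example~10 include Heckman models whose errors are finite scale mixtures of normals. Theorem~1 of \citet{lim}, which is our starting point, concludes from those conditions that the SLcn model is identifiable. These results compare members of a prescribed family. They leave open whether a different elliptical family could produce the same observed data with a different population mean.

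Semiparametric results draw instead on variation in the covariates. \citet{cz} estimate the outcome equation under joint symmetry of the errors without an exclusion restriction. \citet{dm} compare the tails of the observed outcome across covariate values. \citet{ejl} and \citet{kl} use continuous covariates and nonlinearity of the selection process. With a linear selection index, unrestricted errors and no excluded variable, \citet{hh} obtain set identification.

Here we study the selection-elliptical (SLe) model, in which the radial distribution of the errors is unknown. We prove that the location and the correlation are always identifiable, even without covariates, and we determine exactly when the selection index is. The class contains all the normal, $t$ and contaminated normal models. It also contains laws that are not mixtures of normals with a common center, such as light-tailed power exponential laws and laws with a discrete radius. The proof has a tail part and a global part. The two tails of the observed outcome determine the correlation and confine the location and the index to a line. Two moment identities, valid for every radial distribution, then exclude all but one point of that line.

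Section~\ref{sec:back} collects facts about elliptical distributions. Section~\ref{sec:model} defines the model and states its characterizations and the identifiability theorem. Section~\ref{sec:concl} concludes, and Appendix~A contains the proofs.

\section{Background}\label{sec:back}

We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. A prime always marks a second parameter value.

\subsection{The bivariate elliptical distribution}

Let $\mathcal F$ be the set of probability distributions on $(0,\infty)$ with unbounded support. For $\rho\in(-1,1)$ put
\[
\omega=\arcsin\rho,\qquad \kappa=\cos\omega=\sqrt{1-\rho^2}.
\]
A centered elliptical vector with equal marginal scales, correlation parameter $\rho$ and radial distribution $F\in\mathcal F$ has the representation \citep{fkn}
\begin{equation}\label{eq:ell}
(\eps_1,\eps_2)=R\,\bigl(\sin\Psi,\ \cos(\Psi-\omega)\bigr),
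\end{equation}
where $R\sim F$ and $\Psi$ is an independent uniform angle. We denote expectation given $R=r$ by $\E_r$. Both coordinates are symmetric and have a continuous, strictly increasing distribution function. The Abel inversion formula
\begin{equation}\label{eq:abel}
P(R>c)=2\,\E\bigl[\eps_1(\eps_1^2-c^2)^{-1/2}\,\I\{\eps_1>c\}\bigr],\qquad c>0,
\end{equation}
follows from $\int_c^r x\{(x^2-c^2)(r^2-x^2)\}^{-1/2}dx=\pi/2$.

\subsection{Probabilities of wedges}

The following proposition expresses a bivariate probability through one marginal distribution. We derive it from the formula of \citet{craig},
\begin{equation}\label{eq:craig}
\Phi(-z)=\frac1\pi\int_0^{\pi/2}\exp\{-z^2/(2\sin^2t)\}\,dt,\qquad z>0.
\end{equation}

\begin{proposition}\label{p:wedge}
Let $\rho\ge0$, $c\ge0$, $a+\rho c>0$ and $\rho c\ge-4a$. Put $r_c=\{c^2+(a+\rho c)^2/\kappa^2\}^{1/2}$ and
\[
B_c(x)=\frac1\pi\arccos\frac{\rho x^2+ac}{\sqrt{(x^2-a^2)(x^2-c^2)}}\quad\text{for }x>r_c,
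\qquad B_c(x)=0\quad\text{for }x\le r_c .
\]
Then $B_c$ is nondecreasing, $0\le B_c\le1/2$, and for every $r>0$,
\[
P(\eps_1>c,\ \eps_2\le-a\mid R=r)=\E_r[B_c(\eps_1)].
\]
\end{proposition}
\begin{proof} See Appendix A. \end{proof}

\subsection{Two classical results}\label{sec:classical}

The first is Landau's theorem \citep[Chapter II]{widder}. Let $r_0\ge1$ and let $F$ be a positive measure. If $M(k)=\int_{r>r_0}r^k\,dF$ has a finite abscissa of convergence $s$, then $M$ has no holomorphic continuation to a neighborhood of $k=s$.

The second concerns Bernstein functions \citep[Chapters 3 and 7]{ssv}. The reciprocal of a nonzero Stieltjes function $\lambda\mapsto\int_{[0,\infty)}(\lambda+t)^{-1}m(dt)$, $m\ge0$, is a Bernstein function. If $\ell$ is a Bernstein function with $\ell(0+)=0$, then $e^{-\ell}$ is the Laplace transform of a probability distribution on $[0,\infty)$.

\section{The Heckman selection-elliptical model}\label{sec:model}

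The SLe model consists of the outcome and the selection indicator
\begin{equation}\label{eq:model}
Y=\mu+\eps_1,\qquad C=\I\{a+\eps_2>0\},
\end{equation}
with errors as in \eqref{eq:ell}. We observe $C$, and we observe $Y$ when $C=1$. The parameter is
\[
\theta=(\mu,a,\rho,F)\in\mathbb R\times\mathbb R\times(-1,1)\times\mathcal F .
\]
In a regression, \eqref{eq:model} describes one covariate value, with $\mu=\x^\top\bbeta$ and $a=\w^\top\bgamma$. Multiplying the selection equation by a positive constant does not change $C$, so giving the two errors the same scale is only a normalization. That scale is part of $F$.

\subsection{The distribution of the observed data}

The law of the observed data is equivalent to the finite measure
\[
G_\theta(dy)=P(Y\in dy,\ C=1),
\]
whose total mass is the selection probability $p$. By the symmetry of $\eps_2$, the numbers $a$ and $p-1/2$ have the same sign. Replacing $Y$ by $-Y$ changes $(\mu,\rho)$ into $(-\mu,-\rho)$, which lets us restrict attention to $\rho\ge0$ when convenient.

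Given $R=r>|a|$, selection occurs on the arc $|\Psi-\omega|<\pi/2+\arcsin(a/r)$. Hence, for $\sg=\pm1$ and for $f$ vanishing on $(-\infty,c]$,
\begin{equation}\label{eq:tail}
2\pi\,\E_r[f(\sg Y)C]=\int_{-\sg\omega-\arcsin(a/r)}^{\pi}f(r\cos t+\sg\mu)\,dt
\end{equation}
as soon as $r$ exceeds a bound depending only on $c,\mu,a,\rho$. In particular the support of $G_\theta$ is unbounded in both directions. A model with a bounded radius therefore cannot reproduce $G_\theta$.

\subsection{Characterizations of the SLe model}

We begin with the information carried by the tails. For $\rho>0$ define
\[
\chi_1=\frac{\rho\kappa}{\pi/2-\rho\omega}.
\]

\begin{proposition}\label{p:tail}
Suppose $G_\theta=G_{\theta'}$. Then $\rho=\rho'$. If $\rho=0$, then $\mu=\mu'$. If $\rho>0$, then $\chi_1<2\omega/\pi$ and
\[
\mu'-\mu=\chi\,(a'-a)\qquad\text{for some }\chi\in(0,\chi_1].
\]
\end{proposition}

The next two propositions give moment identities that do not involve $F$. The first applies when more than half of the population is selected, and the second when less than half is.

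\begin{proposition}\label{p:pos}
Let $\rho\ge0$. There is a bounded nondecreasing function $W$, depending only on $\rho$, that vanishes on $(-\infty,0]$, is strictly increasing for large arguments, and satisfies
\[
\int W\Bigl(\frac{y-\mu}{a}\Bigr)\,G_\theta(dy)=\frac12\qquad\text{whenever }a>0 .
\]
\end{proposition}

\begin{proposition}\label{p:neg}
Let $\rho>0$, $\eta_0=2/(1-\rho)$ and $\eta_1=(\kappa\eta_0-\pi)/(\pi/2-\omega)$. There is a positive measure $\eta$ on $(-\infty,\rho]$, depending only on $\rho$, with total mass $\eta_0$ and $\int c\,\eta(dc)\ge\eta_1$, that has the following property. If $a=-A<0$, then
\[
h_\theta(y)=y-\mu-\rho A-\rho\int(\mu+Ac-y)_+\,\eta(dc)
\]
satisfies $\E_r[h_\theta(Y)C]=0$ for every $r>0$.
\end{proposition}

Positivity of $\eta$ makes $h_\theta$ concave. This is what rules out the slopes that Proposition~\ref{p:tail} leaves open.

\begin{proposition}\label{p:slope}
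If $\rho=\rho'>0$, $a<a'<0$ and $\mu'-\mu=\chi(a'-a)$ with $\chi\in(0,\chi_1]$, then $G_\theta\ne G_{\theta'}$.
\end{proposition}

\begin{proof}[Proofs of Propositions \ref{p:tail}--\ref{p:slope}] See Appendix A. \end{proof}

\subsection{Identifiability}

\begin{theorem}\label{thm}
Let $\theta=(\mu,a,\rho,F)$ be any parameter of the SLe model, with selection probability $p$.
\begin{enumerate}
\item[\rm(i)] If $G_{\theta'}=G_\theta$, then $\mu'=\mu$ and $\rho'=\rho$.
\item[\rm(ii)] Suppose $\rho\ne0$ or $p\ge1/2$. Then $G_{\theta'}=G_\theta$ if and only if $(\mu',a',\rho')=(\mu,a,\rho)$ and $F'=F$ on $(a_-,\infty)$. In particular, all of $\theta$ is identifiable when $p\ge1/2$.
\item[\rm(iii)] Suppose $\rho=0$ and $p<1/2$. Then for every $a'\in(a,0)$ there is an $F'\in\mathcal F$ with $G_{(\mu,a',0,F')}=G_\theta$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

Ellipticity cannot be weakened to central symmetry of $(\eps_1,\eps_2)$. Example~3 of \citet{miao} gives two normal outcomes with different means and logistic selection that have the same observed law, and the errors are centrally symmetric in both.

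\begin{corollary}\label{c:reg}
Let \eqref{eq:model} hold conditionally on $(\x,\w)$ with $\mu=\x^\top\bbeta$, where neither $\x$ nor $\w$ lies almost surely in a proper linear subspace. The case $\x=\w$ is allowed.
\begin{enumerate}
\item[\rm(i)] The vector $\bbeta$, including its intercept, is identifiable, and so is $\rho$ at almost every covariate value. This holds even if $a$, $\rho$ and $F$ are unknown functions of the covariates.
\item[\rm(ii)] Let $a=\w^\top\bgamma$ and let $\rho$ and $F$ be free of the covariates. Then $\bgamma$ is identifiable if $\rho\neq0$. Both $\bgamma$ and $F$ are identifiable, for every $\rho$, if $P(\w^\top\bgamma\ge0)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm} at almost every covariate value. For the last claim, a value with $\w^\top\bgamma\ge0$ determines $F$. The equation $p=P(\eps_2>-a)$ then determines $a$ at the other values.
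\end{proof}

The identifiability of the SLcn model follows in a few lines. In the parametrization of \citet{lim}, with $\nu_1,\nu_2\in(0,1)$ and selection index $g$, we have $a=\sigma g$ and
\[
P(R>r)=\nu_1e^{-\nu_2r^2/(2\sigma^2)}+(1-\nu_1)e^{-r^2/(2\sigma^2)} .
\]
In case (ii) of the theorem this function is known on a half-line, which determines $\sigma,\nu_1,\nu_2$ and hence $g$. In case (iii),
\[
G_\theta=q_1N(\mu,\sigma^2/\nu_2)+q_2N(\mu,\sigma^2),\qquad q_1=\nu_1\Phi(\sqrt{\nu_2}\,g),\quad q_2=(1-\nu_1)\Phi(g).
\]
This determines $\sigma,\nu_2,q_1,q_2$. The equation $q_1/\Phi(\sqrt{\nu_2}\,g)+q_2/\Phi(g)=1$ has a strictly decreasing left side, so it determines $g$, and $\nu_1$ follows.

\section{Conclusions}\label{sec:concl}

In Heckman models with unbounded elliptical errors, it is ellipticity that identifies the outcome equation and the selection correlation. A parametric choice such as the normal, the $t$ or the contaminated normal is not needed for this purpose. At a single covariate value, such a choice adds identifying information only about the radii that are never selected and in the case $\rho=0$, $p<1/2$.

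Two questions are not addressed here. The first is that of a bounded radius, where some restriction is needed: if $R\le a$, then every unit is selected and the data say nothing about $\rho$. The second is estimation. Our argument uses the extreme tails, and it gives no rate of convergence.

\section*{Appendix A}

\noindent\textbf{Proof of Proposition \ref{p:wedge}.}
The argument $Z(c,x)$ of the arccosine satisfies
\begin{equation}\label{eq:Z}
1-Z^2=\frac{\kappa^2x^2(x^2-r_c^2)}{(x^2-a^2)(x^2-c^2)},\qquad
\frac{\partial Z}{\partial c}=\frac{x^2(a+\rho c)}{(x^2-a^2)^{1/2}(x^2-c^2)^{3/2}} .
\end{equation}
For $x>r_c\ge\max(|a|,c)$ we have $\rho x^2+ac\ge c(a+\rho c)\ge0$. So $0\le Z<1$ and $0\le B_c\le1/2$. With $\xi=x^{-2}$,
\[
Z^2=\frac{(\rho+ac\xi)^2}{(1-a^2\xi)(1-c^2\xi)} .
\]
This is nondecreasing in $\xi$ if $a\ge0$. If $a<0$, then $\rho+ac\xi\ge3\rho/4$, and the logarithmic derivative in $\xi$ is at least $c^2+8ac/(3\rho)>0$. Hence $B_c$ is nondecreasing.

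Suppose first that the errors are normal with variance $\sigma^2$ and marginal density $\phi_\sigma$. Put $L=(a+\rho y)/\kappa$, which is positive for $y\ge c$. The unconditional probability of the wedge is $\int_c^\infty\phi_\sigma(y)\Phi(-L/\sigma)\,dy$. Insert \eqref{eq:craig} and substitute $x^2=y^2+L^2/\sin^2t$ to obtain
\[
\int_{r_c}^\infty\phi_\sigma(x)\int_{\{y>c:\ r_y<x\}}\frac{xL}{\pi(x^2-y^2)\sqrt{x^2-r_y^2}}\,dy\,dx .
\]
By \eqref{eq:Z}, the inner integrand is $-\partial B_y(x)/\partial y$, and $Z(y,x)$ increases to $1$ as $r_y$ increases to $x$. So the inner integral is $B_c(x)$.

Thus the two sides of the asserted identity have the same integral against $re^{-r^2/(2\sigma^2)}dr$ for every $\sigma>0$. Both are bounded and continuous in $r$, so they are equal by uniqueness of Laplace transforms. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p:tail}.}
Write $G=G_\theta=G_{\theta'}$, $d=\mu'-\mu$, $\delta=a'-a$, and
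\[
I_k(\omega)=\int_{-\omega}^{\pi/2}\cos^kt\,dt,\qquad J_k=\int_0^\omega\cos^kt\,dt .
\]
If $\rho=\rho'=0$, then $G$ is symmetric about both $\mu$ and $\mu'$, so $d=0$. It remains to prove $\rho=\rho'$ and to find the slope when $\rho>0$.

\medskip\noindent\emph{Step 1: all moments of $F$ and $F'$ are finite.}
For $(x,z)$ near the origin let
\[
N_{k,\sg}(x,z)=\Bigl\{\int_{-\sg\omega-\arcsin x}^{\pi}(\cos t+z)_+^k\,dt\Bigr\}^{1/k}.
\]
By \eqref{eq:tail}, for large $r$,
\begin{equation}\label{eq:N}
2\pi\,\E_r[(\sg Y-c)_+^kC]=\bigl\{rN_{k,\sg}\bigl(a/r,(\sg\mu-c)/r\bigr)\bigr\}^k .
\end{equation}
As $k\to\infty$, $N_{k,\sg}$ converges, uniformly near the origin, to the maximum of $\cos t+z$ over the range of integration. At the origin this maximum is $m_\sg=1$ if $\sg\omega\ge0$ and $m_\sg=\kappa$ otherwise. Since $(\E R^k)^{1/k}\to\infty$, any bounded range of radii is negligible, and
\[
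\Bigl\{\int(\sg y)_+^k\,dG\Big/\E R^k\Bigr\}^{1/k}\longrightarrow m_\sg .
\]
So $G$ determines $m_-/m_+$, which is strictly decreasing in $\omega$. Hence $\rho=\rho'$.

Now let $\rho>0$, and put $t_0=-\sg\omega-\arcsin x$. We have
\[
\frac{\partial\log N_{k,\sg}}{\partial x}=\frac{(\cos t_0+z)^k}{k\sqrt{1-x^2}\int_{t_0}^\pi(\cos t+z)_+^kdt},\qquad
\frac{\partial\log N_{k,\sg}}{\partial z}=\frac{\int_{t_0}^\pi(\cos t+z)_+^{k-1}dt}{\int_{t_0}^\pi(\cos t+z)_+^kdt}.
\]
For $\sg=1$ the integrand has its maximum at the interior point $0$. For $\sg=-1$ the maximum is at $t_0>0$, and the integral is asymptotic to $(\cos t_0+z)^{k+1}/(k\sin t_0)$. By Laplace's method, the gradient converges uniformly near the origin to a continuous limit. The value of that limit at the origin is $(0,1)$ for $\sg=1$ and $(\rho/\kappa,1/\kappa)$ for $\sg=-1$. The mean value theorem and \eqref{eq:N} give
\[
\frac{2\pi\,\E_r[(\sg Y-c_\sg)_+^kC]}{I_k(\sg\omega)}=\{r+e_\sg+o(1)\}^k,\qquad
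e_+=\mu-c_+,\quad e_-=\frac{\rho a-\mu-c_-}{\kappa},
\]
for fixed $c_\pm$, where $o(1)\to0$ as $\min(r,k)\to\infty$. Consider
\[
D_k=\frac{\int(y-c_+)_+^k\,dG}{I_k(\omega)}-\frac{\int(-y-c_-)_+^k\,dG}{I_k(-\omega)} .
\]
Suppose $e_+>e_-$. For large $k$, each radius $r$ above a fixed bound contributes at least a positive constant times $(r/2)^{k-1}$ to $D_k$. The total contribution of the smaller radii is at most exponential in $k$. Since $F$ has unbounded support, $D_k>0$ for large $k$. Likewise $e_+<e_-$ gives $D_k<0$ for large $k$.

The same holds for $\theta'$, so $e_+-e_-$ and $e'_+-e'_-$ cannot have opposite signs for any choice of $c_\pm$. Their difference does not depend on $c_\pm$, so it is zero. That is, $d=(\rho\delta-d)/\kappa$, or
\begin{equation}\label{eq:light}
d=\chi_\infty\delta,\qquad \chi_\infty=\rho/(1+\kappa).
\end{equation}

\medskip\noindent\emph{Step 2: some moment of $F$ or $F'$ is infinite.}
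Exchanging the models if necessary, assume that $s=\sup\{k\ge0:\E R^k<\infty\}$ is finite and no larger than the corresponding number for $F'$. Fix $T>1+|\mu|+|\mu'|$ and a large $r_0$. Let $M(k)=\int_{r>r_0}r^kdF$ for complex $k$ with $\Re k<s$. For $r>r_0$, and locally uniformly in $k$,
\begin{equation}\label{eq:exp}
2\pi\,\E_r\bigl[|Y|^k\I\{\sg Y>T\}C\bigr]=
\begin{cases}
I_k(\sg\omega)r^k+O(1+r^{\Re k-1}),&\Re k>-1,\\
I_k(\sg\omega)r^k+\alpha_\sg(k)r^{k-1}+O(1+r^{\Re k-2}),&\Re k>0,
\end{cases}
\end{equation}
where $\alpha_\sg(k)=a\kappa^k+\sg\mu kI_{k-1}(\sg\omega)$.

To verify this, use \eqref{eq:tail}. Where the integrand is nonzero, $v=r\cos t$ lies in $[1,r]$ and
\[
(v+\sg\mu)^k=v^k+\sg\mu kv^{k-1}+O(v^{\Re k-2}).
\]
Moving the upper limit to $\pi/2$ changes the integral of $v^j$ by $O(1/r)$ when $\Re j>-1$. The integral of $v^j$ from the lower limit to $-\sg\omega$ is $a\kappa^jr^{j-1}+O(r^{\Re j-2})$. Taking $j=k$, and also $j=k-1$ for the second line, proves \eqref{eq:exp}.

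Integrating over $r$ gives
\begin{equation}\label{eq:mellin}
2\pi\int_{\sg y>T}|y|^k\,dG=I_k(\sg\omega)M(k)+E_\sg(k),\qquad -1<\Re k<s .
\end{equation}
Here $E_\sg$ is holomorphic for $-1<\Re k<s+1$, and $E_\sg(k)-\alpha_\sg(k)M(k-1)$ continues holomorphically to $0<\Re k<s+2$. The same statements hold for $\theta'$, with the same left side in \eqref{eq:mellin}.

The sum $I_k(\omega)+I_k(-\omega)=\sqrt\pi\,\Gamma\{(k+1)/2\}/\Gamma(k/2+1)$ is free of $\omega$ and has no zero with $\Re k>-1$. Adding \eqref{eq:mellin} over $\sg$ therefore shows that $M-M'$ continues to $-1<\Re k<s+1$. It follows that $\{I_k(\omega)-I_k(\omega')\}M(k)$ continues across $k=s$. By Landau's theorem $I_s(\omega)=I_s(\omega')$, and so $\rho=\rho'$.

Eliminating $M-M'$ from \eqref{eq:mellin} now gives
\[
I_k(-\omega)(E'_+-E_+)(k)=I_k(\omega)(E'_--E_-)(k),
\]
first for $-1<\Re k<s$ and then, by continuation, for $-1<\Re k<s+1$. Since $(M-M')(k-1)$ is holomorphic at $k=s+1$, the function
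\[
\bigl\{I_k(-\omega)(\alpha'_+-\alpha_+)(k)-I_k(\omega)(\alpha'_--\alpha_-)(k)\bigr\}\,M(k-1)
\]
continues across that point. By Landau's theorem again, the factor in braces vanishes at $k=s+1$. Using $I_k(\pm\omega)=I_k(0)\pm J_k$ and $kI_k(0)I_{k-1}(0)=\pi/2$, we obtain
\begin{equation}\label{eq:heavy}
d=\chi_{s+1}\delta,\qquad \chi_k=\frac{\kappa^kJ_k}{\pi/2-kJ_kJ_{k-1}} .
\end{equation}
At $k=1$ this is the constant $\chi_1$ defined earlier.

\medskip\noindent\emph{Step 3: the range of the slope.}
Let $\rho>0$ and $k\ge1$. The substitution $(x,y)=(\sin t_1,\cos t_1\sin t_2)$, $0<t_1,t_2<\omega$, gives
\[
kJ_kJ_{k-1}=k\iint_\Omega(1-x^2-y^2)^{k/2-1}dx\,dy,\qquad
\Omega=\{0<x<\rho,\ 0<y<\rho\sqrt{1-x^2}\}.
\]
The set $\Omega$ is convex and has a corner at the origin. In polar coordinates, $\pi/2-kJ_kJ_{k-1}$ is therefore the integral of $(1-x^2-y^2)^{k/2}$ over the outer boundary of $\Omega$ with respect to the polar angle.

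That boundary consists of the curves $(t_1,t_2)=(\omega,t)$ and $(t_1,t_2)=(t,\omega)$, $0<t<\omega$. On both, $1-x^2-y^2=\kappa^2\cos^2t$. Their polar angles are $\arctan(\kappa\sin t/\rho)$ and $\pi/2-\arctan(\tan t/\rho)$. The absolute values of the derivatives of these angles add up to
\[
q(t)=\frac{\rho\kappa\cos t+\rho}{1-\kappa^2\cos^2t}=\frac{\rho}{1-\kappa\cos t}.
\]
Hence $\int_0^\omega q=\pi/2$ and
\[
\frac1{\chi_k}=\frac{\int_0^\omega q(t)\cos^kt\,dt}{\int_0^\omega\cos^kt\,dt}.
\]
The right side is strictly increasing in $k\ge0$, because its derivative is a covariance of the strictly decreasing functions $q(t)$ and $\log\cos t$. It equals $\pi/(2\omega)$ at $k=0$ and tends to $q(0)=1/\chi_\infty$. Thus $0<\chi_\infty<\chi_k\le\chi_1<2\omega/\pi$ for $k\ge1$. Together with \eqref{eq:light} and \eqref{eq:heavy}, this completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p:pos}.}
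By a change of location and scale, take $\mu=0$ and $a=1$. Proposition~\ref{p:wedge} then applies to all $c\ge0$. Let $\mathcal W$ be the class of bounded, nondecreasing, left-continuous functions that vanish on $(-\infty,0]$. Each $f\in\mathcal W$ can be written as $f(x)=\int_{[0,\infty)}\I\{x>c\}\,df(c)$. Define $\mathcal Tf=\int B_c\,df(c)$. By Proposition~\ref{p:wedge},
\[
\mathcal Tf\in\mathcal W,\qquad \sup\mathcal Tf\le\tfrac12\sup f,\qquad \E[f(\eps_1)C]=\E[(f-\mathcal Tf)(\eps_1)] .
\]
Put $W=\sum_{n\ge0}\mathcal T^n\I_{(0,\infty)}\in\mathcal W$. Then $W-\mathcal TW=\I_{(0,\infty)}$, so $\E[W(\eps_1)C]=1/2$.

For $c>0$ the function $B_c$ is strictly increasing on $(r_c,\infty)$. The measure $dB_0$ is nonzero and is carried by $[1,\infty)$. So the term $\mathcal T^2\I_{(0,\infty)}=\int B_c\,dB_0(c)$ is strictly increasing for large arguments, and hence so is $W$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p:neg}.}
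Take $\mu=0$ and $A=1$. No selection occurs for $r\le1$. For $r>1$ put $u=\sqrt{r^2-1}$ and $\tau=\arctan u$. The selected arc is $|\Psi-\omega|<\tau$, and $Y$ takes the values $\rho\mp\kappa u$ at its ends. Direct integration gives
\begin{equation}\label{eq:mean}
2\pi\,\E_r[(Y-\rho)C]=2\rho(u-\tau).
\end{equation}
Write $c=\rho-\kappa t$ with $t\ge0$. The part of the arc on which $Y<c$ is
\begin{equation}\label{eq:left}
\omega-\tau<\Psi<\arcsin(c/r)\quad\text{if }u>t,
\end{equation}
and it is empty otherwise. For $u\ge t$ let
\[
z=z(u,t)=\sqrt{r^2-c^2}=\sqrt{(\kappa+\rho t)^2+u^2-t^2}\ \ge\ \max(\kappa,\rho u).
\]
The function $\Lambda(u,t)=2\pi\,\E_r[(c-Y)_+C]$ vanishes for $u\le t$. For $u\ge t$,
\[
\Lambda=c\{\arcsin(c/r)-\omega+\tau\}+z-\kappa-\rho u,\qquad
r^2\frac{\partial\Lambda}{\partial u}=c+uz-\rho r^2 .
\]
Both expressions vanish at $u=t$, and
\begin{equation}\label{eq:Q}
\frac1u\frac{\partial}{\partial u}\Bigl(r^2\frac{\partial\Lambda}{\partial u}\Bigr)=Q(u,t):=\frac zu+\frac uz-2\rho .
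\end{equation}
As $u$ increases, $(z/u)^2=1+(1-c^2)/u^2$ moves monotonically to $1$. So $Q(u,t)$ is nonincreasing in $u$, with limit $2(1-\rho)>0$.

We construct a positive measure $\eta$ in the variable $t\in[0,\infty)$ such that
\begin{equation}\label{eq:renewal}
\int_{[0,u]}Q(u,t)\,\eta(dt)=4\qquad\text{for almost every }u>0 .
\end{equation}
The argument is the one familiar for renewal sequences. For each $n$, define $m_1,m_2,\dots$ successively by $\sum_{j\le i}Q(i/n,j/n)m_j=4$. Then $m_1>0$. If $m_1,\dots,m_{i-1}\ge0$, then
\[
\sum_{j<i}Q(i/n,j/n)m_j\le\sum_{j<i}Q((i-1)/n,j/n)m_j=4,
\]
so $m_i\ge0$. Since $Q\ge2(1-\rho)$, the measure with mass $m_j$ at $j/n$ has total mass at most $\eta_0$. Let $\eta$ be a vague limit on $[0,\infty)$ of a subsequence of these measures. The kernel $Q$ is continuous on $\{0\le t\le u,\ u>0\}$. Taking $i=\lfloor nu\rfloor$ and passing to the limit therefore gives \eqref{eq:renewal} whenever $\eta\{u\}=0$.

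For $u\ge1$ we have $\rho\le z/u\le\sqrt2$. Bounded convergence in \eqref{eq:renewal} as $u\to\infty$ then shows that $\eta$ has mass exactly $\eta_0$. Integrating twice by means of \eqref{eq:Q} and Tonelli's theorem,
\begin{equation}\label{eq:Lam}
\int\Lambda(u,t)\,\eta(dt)=\int_0^u\frac{2v^2}{1+v^2}\,dv=2(u-\tau).
\end{equation}
Regard $\eta$ as a measure in $c=\rho-\kappa t$. Then \eqref{eq:mean} and \eqref{eq:Lam} give $\E_r[h_\theta(Y)C]=0$.

Finally, \eqref{eq:Lam} says that $\int\{\Lambda-(1-\rho)u\}\,d\eta=-2\tau$, which tends to $-\pi$ as $u\to\infty$. The integrand tends to $c(\pi/2-\omega)-\kappa$. It is at most $\Lambda(u,0)-(1-\rho)u$, which is bounded. Fatou's lemma gives
\[
-\pi\le(\pi/2-\omega)\int c\,d\eta-\kappa\eta_0,
\]
that is, $\int c\,d\eta\ge\eta_1$. In particular $\int|c|\,d\eta<\infty$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{p:slope}.}
Suppose that $G_\theta=G_{\theta'}=G$. Put $A=-a$, $A'=-a'$ and $\delta=A-A'>0$.

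\medskip\noindent\emph{Step 1: subtracting the two identities.}
Let $H(y)=y-\rho\eta_0y_-$. Both $h_\theta-H$ and $h_{\theta'}-H$ are bounded. We claim that
\begin{equation}\label{eq:diff}
\int(h_{\theta'}-h_\theta)\,dG=0 .
\end{equation}
This is immediate if $G$ has a first moment. In general we truncate.

For $a=0$ and $c,x>0$, the kernel of Proposition~\ref{p:wedge} is $b(c/x)$, where $b(v)=\pi^{-1}\arccos(\rho/\sqrt{1-v^2})$ for $v<\kappa$ and $b(v)=0$ otherwise. The function $b$ is nonincreasing. By central symmetry,
\begin{equation}\label{eq:zero}
P(\eps_1<-c,\ \eps_2>0\mid R=r)=\E_r\bigl[b(c/|\eps_1|)\,\I\{\eps_2>0\}\bigr].
\end{equation}
Integrating over $c>0$ gives $r(1-\rho)/(2\pi)=(r/\pi)\int_0^\infty b$, so $\int_0^\infty b=1/\eta_0$. Define
\[
H_T(y)=\eta_0\Bigl\{|y|\int_0^{T/|y|}b(v)\,dv-\min(y_-,T)\Bigr\},\qquad H_T(0)=0 .
\]
This function is bounded, is Lipschitz with a constant free of $T$, and equals $H$ on $[-T,T]$. Integrating \eqref{eq:zero} over $0<c<T$ gives $\E_r[H_T(\eps_1)\I\{\eps_2>0\}]=0$. Taking $T>r$ shows the same for $H$.

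It follows that $\E_r[(H_T-H)(Y)C]$ is bounded uniformly in $r$ and $T$. Indeed, the shift by $\mu$ changes the integrand by $O(1)$, and replacing $\I\{\eps_2>0\}$ by $C$ affects an event of probability $O(1/r)$ on which $(H_T-H)(\eps_1)=O(r)$. The expectation is zero for $r<T-|\mu|$. The function $h_\theta+H_T-H$ is bounded, so Proposition~\ref{p:neg} gives
\[
\int(h_\theta+H_T-H)\,dG=O\{P(R\ge T-|\mu|)\}\longrightarrow0\qquad(T\to\infty).
\]
The same holds for $\theta'$. Subtraction proves \eqref{eq:diff}.

\medskip\noindent\emph{Step 2: using concavity.}
Let $m=\mu+A\chi=\mu'+A'\chi$. Then $\mu+Ac=m-A(\chi-c)$ and $\mu'+A'c=m-A'(\chi-c)$, and
\[
(\mu'+A'c-y)_+-(\mu+Ac-y)_+\le\delta(\chi-c)\,\I\{y<m\}\qquad\text{for all }c,y .
\]
For $c\le\chi$ the left side is at most $\delta(\chi-c)$, and it vanishes when $y\ge m$. For $c>\chi$ it is nonpositive, and it equals $\delta(\chi-c)$ when $y<m$. Since $\eta\ge0$ and $\int c\,d\eta\ge\eta_1$,
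\[
h_{\theta'}(y)-h_\theta(y)\ge\delta\bigl[\rho-\chi-\rho(\chi\eta_0-\eta_1)\I\{y<m\}\bigr].
\]
By \eqref{eq:diff},
\begin{equation}\label{eq:key}
(\rho-\chi)\,p\le\rho(\chi\eta_0-\eta_1)\,G(-\infty,m).
\end{equation}
Step 3 of the proof of Proposition~\ref{p:tail} gives $\chi\le\chi_1<2\omega/\pi<\rho$. So the left side is positive, and hence $\chi\eta_0-\eta_1>0$.

\medskip\noindent\emph{Step 3: the mass to the left of $m$.}
Normalize to $\mu=0$ and $A=1$, so that $m=\chi$. For $r>1$ the selected arc has length $2\tau$, where $\cos\tau=1/r$. By \eqref{eq:left}, its part with $Y<\chi$ has length $\{\arcsin(\chi\cos\tau)-\omega+\tau\}_+$. Convexity of the arcsine on $[0,1]$ gives
\[
\arcsin(\chi\cos\tau)\le\chi(\pi/2-\tau)<\omega-2\omega\tau/\pi .
\]
That part is thus less than the fraction $(\pi/2-\omega)/\pi$ of the arc, for every $r>1$. Hence $G(-\infty,m)<p(\pi/2-\omega)/\pi$, and \eqref{eq:key} yields
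\[
\pi(\rho-\chi)<\rho\{\chi\eta_0(\pi/2-\omega)-\kappa\eta_0+\pi\}.
\]
With $\eta_0=2/(1-\rho)$, this is equivalent to $\rho\kappa<\chi(\pi/2-\rho\omega)$. So $\chi>\chi_1$, a contradiction. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm}.}

\medskip\noindent\emph{The location, the correlation and the index.}
Let $G_\theta=G_{\theta'}=G$. By Proposition~\ref{p:tail}, $\rho=\rho'$, and by reflection we may take $\rho\ge0$. The same proposition gives $\mu'-\mu=\chi(a'-a)$, with $\chi=0$ if $\rho=0$ and $\chi\in(0,\chi_1]$ otherwise. Both $a$ and $a'$ have the sign of $p-1/2$. Suppose $a\ne a'$, say $a<a'$.

If $a>0$, then $\mu'\ge\mu$, and so $W\{(y-\mu')/a'\}\le W\{(y-\mu)/a\}$ for all $y$, with strict inequality for large $y$. The support of $G$ is unbounded above, so this contradicts Proposition~\ref{p:pos}. If $a'<0$ and $\rho>0$, we contradict Proposition~\ref{p:slope}. Thus $a=a'$ unless $\rho=0$ and $p<1/2$, and $\mu=\mu'$ in all cases. This proves (i).

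\medskip\noindent\emph{The radial distribution.}
Assume $\rho>0$ or $a\ge0$, and let $S(x)=P(\eps_1>x)$. Put $c_0=0$ if $a\ge0$ and $c_0=-4a/\rho$ otherwise. If $a=\rho=0$, then $G(\mu+c,\infty)=S(c)/2$. In the other cases Proposition~\ref{p:wedge} gives
\[
G(\mu+c,\infty)=S(c)-\int S\,dB_c,\qquad c>c_0,
\]
where $dB_c$ is a positive measure on $[c,\infty)$ of mass at most $1/2$. In all cases $\sup_{c>c_0}|S-S'|\le\frac12\sup_{c>c_0}|S-S'|$. So $S=S'$ on $(c_0,\infty)$, and by \eqref{eq:abel}, $F=F'$ on $(c_0,\infty)$.

It remains to treat the radii in $(-a,c_0]$ when $a<0$ and $\rho>0$. Normalize to $\mu=0$ and $a=-1$, and use the notation of the proof of Proposition~\ref{p:neg}. By \eqref{eq:left}, the density of $G$ at $\rho-\kappa t$, $t>0$, is $(2\pi)^{-1}\int_{u>t}z(u,t)^{-1}dF$. Let $\Delta(t)=(F-F')(\sqrt{1+t^2},\infty)$, which vanishes for large $t$. Integration by parts gives
\[
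\frac{\Delta(t)}{z(t,t)}=\int_t^\infty\frac{u\,\Delta(u)}{z(u,t)^3}\,du\qquad\text{for almost every }t>0 .
\]
Since $z\ge\kappa$ and $\Delta$ has bounded support, $|\Delta(t)|$ is at most a constant times $\int_t^\infty|\Delta|$. Gronwall's inequality and right continuity give $\Delta=0$. Thus $F=F'$ on $(a_-,\infty)$.

Conversely, units with $R\le a_-$ are never selected, so $G_\theta$ depends on $F$ only through its restriction to $(a_-,\infty)$. This proves (ii).

\medskip\noindent\emph{The exceptional case.}
Let $\rho=0$, $A=-a$ and $A'=-a'$, so that $0<A'<A$. The classical formula for Mills' ratio,
\[
\frac{\Phi(-x)}{x\phi(x)}=\int_{\mathbb R}\frac{\phi(t)}{x^2+t^2}\,dt,\qquad x>0,
\]
shows that $\ell(\lambda)=\sqrt\lambda\,\phi(\sqrt\lambda)/\Phi(-\sqrt\lambda)$ is the reciprocal of a Stieltjes function. Hence
\[
\log\frac{\Phi(-A'\sqrt\lambda)}{\Phi(-A\sqrt\lambda)}=\int_{A'}^{A}\ell(v^2\lambda)\,\frac{dv}{v}
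\]
is a Bernstein function that vanishes at $0$. By Section~\ref{sec:classical}, there is a finite random variable $V\ge0$ with
\[
\E[e^{-\lambda V/2}]=\Phi(-A\sqrt\lambda)/\Phi(-A'\sqrt\lambda).
\]
Let $f_A(v)=v^{-1/2}$ for $v>A^2$ and $f_A(v)=0$ otherwise. Then $\int e^{-\lambda v/2}f_A(v)\,dv=2\sqrt{2\pi/\lambda}\,\Phi(-A\sqrt\lambda)$. By uniqueness of Laplace transforms, $f_A(v)=\E[f_{A'}(v-V)]$ for almost every $v$.

Take $V$ independent of $R$, and let $F'$ be the law of $R'=\{\max(R^2-V,A'^2)\}^{1/2}$. Then $F'\in\mathcal F$. For $\rho=0$ the density of $G_\theta$ at $\mu+x$ is $\E[f_A(R^2-x^2)]/(2\pi)$, and for almost every $x$,
\[
\E[f_{A'}(R'^2-x^2)]=\E[f_{A'}(R^2-V-x^2)]=\E[f_A(R^2-x^2)].
\]
So $G_{(\mu,a',0,F')}=G_\theta$, which proves (iii). \qed

\begin{thebibliography}{99}

\bibitem[Chen and Zhou(2010)]{cz}
Chen, S. and Y. Zhou (2010). Semiparametric and nonparametric estimation of sample selection models under symmetry. \emph{Journal of Econometrics} 157, 143--150.

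\bibitem[Craig(1991)]{craig}
Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In \emph{Proceedings of IEEE MILCOM '91}, 571--575.

\bibitem[D'Haultf{\oe}uille and Maurel(2013)]{dm}
D'Haultf{\oe}uille, X. and A. Maurel (2013). Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} 29, 213--224.

\bibitem[Escanciano et~al.(2016)]{ejl}
Escanciano, J. C., D. Jacho-Ch\'avez, and A. Lewbel (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7, 561--589.

\bibitem[Fang et~al.(1990)]{fkn}
Fang, K.-T., S. Kotz, and K. W. Ng (1990). \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall.

\bibitem[Heckman(1979)]{heckman}
Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.

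\bibitem[Honor\'e and Hu(2020)]{hh}
Honor\'e, B. E. and L. Hu (2020). Selection without exclusion. \emph{Econometrica} 88, 1007--1029.

\bibitem[Kim and Lee(2025)]{kl}
Kim, D. and Y. J. Lee (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

\bibitem[Lim et~al.(2024)]{lim}
Lim, H., J. A. Ordo\~nez, A. Punzo, and V. H. Lachos (2024). Heckman selection-contaminated normal model. arXiv:2409.12348.

\bibitem[Marchenko and Genton(2012)]{mg}
Marchenko, Y. V. and M. G. Genton (2012). A Heckman selection-$t$ model. \emph{Journal of the American Statistical Association} 107, 304--317.

\bibitem[Miao et~al.(2016)]{miao}
Miao, W., P. Ding, and Z. Geng (2016). Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association} 111, 1673--1683. Numbering as in arXiv:1509.03860.

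\bibitem[Saulo et~al.(2022)]{saulo}
Saulo, H., R. Vila, and S. S. Cordeiro (2022). Symmetric generalized Heckman models. arXiv:2206.10054.

\bibitem[Schilling et~al.(2012)]{ssv}
Schilling, R. L., R. Song, and Z. Vondra\v{c}ek (2012). \emph{Bernstein Functions: Theory and Applications} (2nd ed.). De Gruyter.

\bibitem[Widder(1941)]{widder}
Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.

\end{thebibliography}
\end{document}
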